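\documentclass{svproc}
\usepackage{amsmath,amssymb}

\def\R{{\bf R}}
\def\C{{\bf C}}
\def\P{{\bf P}}
\def\E{{\bf E}}
\def\Var{{\rm Var}}
\def\dist{{\rm dist}}
\def\ep{\varepsilon}

\begin{document}
\mainmatter
\title{Pointwise inequalities\\ for the density function of a polynomial\\ in a log-concave random vector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A pointwise Carbery--Wright inequality}
\institute{}
\maketitle

\begin{abstract}
Let $W$ be a polynomial of degree at most $d$ in a log-concave random vector, with mean zero and variance one. We prove that there is a set $S$ of at most $N$ real numbers such that the density of $W$ is bounded almost everywhere by $C\,\dist(x,S)^{1/d-1}\exp(-c|x|^{1/d})$. The numbers $N$, $C$ and $c$ are not computed, but they depend on $d$ only, and not on the dimension, the measure or the polynomial. Both exponents are optimal, and $N$ has to grow at least exponentially with $d$. This is a pointwise form of the Carbery--Wright inequality. It gives two-sided bounds for the maximum of the density outside at most $N$ intervals of small total probability.
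\end{abstract}

\section{Introduction}

To compare the distribution functions of two close random variables, one needs a bound for the density of one of them. In high-dimensional problems this bound should not depend on the dimension. For squared norms of Gaussian elements such bounds were found, and applied to Gaussian comparison, in \cite{GNSU}. Bobkov, Naumov and Ulyanov \cite{BNU} then determined the order of the maximum $M(W)$ of the density of $W=\sum_k\lambda_kZ_k^2$, where $Z_k$ are independent standard normal variables and $\lambda_1\ge\lambda_2\ge\dots>0$:
\begin{equation}\label{bnu}
M(W)\asymp (A_1A_2)^{-1/4},\qquad A_j=\sum_{k\ge j}\lambda_k^2 .
\end{equation}
Upper bounds for indefinite and non-central forms are given in \cite{CK}.

Every random variable with standard deviation $\sigma$ satisfies $M(W)\sigma\ge 12^{-1/2}$. For linear functions of a log-concave vector, this inequality can be reversed up to a constant, a fact going back to Hensley \cite{H}. By (\ref{bnu}), it can also be reversed for weighted chi-square sums, unless $\lambda_1$ dominates. In the latter case $W$ is close to a translate of $\lambda_1Z_1^2$, whose density has a single pole of order $1/2$. It is natural to ask whether a few poles are, in every degree, the only obstruction to a bound of order $1/\sigma$.

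For degrees above two there is no diagonalization and no formula for the characteristic function. The main tool is the inequality of Carbery and Wright \cite{CW}, see also \cite{NSV}. If $W$ is a polynomial of degree $d$ in a log-concave vector and $\Var(W)=1$, then
\begin{equation}\label{cw}
\P\{|W-x|\le h\}\le Cd\,h^{1/d},\qquad x\in\R,\ h>0 .
\end{equation}
Its counterpart for large deviations is due to Bourgain \cite{Bo}. Following the Gaussian results of \cite{BKZ}, Kosov \cite{K18,K25} proved that the density of $W$ lies in the Nikolskii--Besov class $B^{1/d}_{1,\infty}$, so that the interval in (\ref{cw}) may be replaced by any Borel set of the same measure. Polynomial maps are treated in \cite{KZ}. These are integral estimates. They do not say where the density is large, and they allow it to have poles on a dense set. Pointwise bounds are available under additional assumptions, for example for elements of a fixed Wiener chaos which are close to a normal law \cite{HMP}.

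In the present paper we answer the above question for all log-concave measures. By Theorem~\ref{T1} below, the density is dominated by a bounded number of poles of order $1-1/d$, and both their number and the constants depend only on $d$. Two-sided bounds for the maximum of the density away from these poles are given in Theorem~\ref{T2}. Unlike (\ref{bnu}), these results do not determine the height of the peaks themselves.

The difficulty is that a polynomial in $n$ variables may have $(d-1)^n$ critical values. We first prove the inequality with constants that depend on $n$, but with a number of poles that does not. As in Bertini's theorem, an almost critical set is either visible in generic complex sections of bounded dimension, or it has very small volume. We then remove the dependence of the constants on $n$. This is done by combining the localization theorem of Fradelizi and Gu\'edon \cite{FG} with Gallai's theorem on piercing intervals. Localization with several constraints was applied to polynomial images in \cite{K18,K25}. The sources of the other ideas are indicated next to the corresponding lemmas.

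\section{Main results}

Let $X$ be a random vector in $\R^n$ with a log-concave distribution, possibly supported on an affine subspace. Let $f$ be a real polynomial of degree at most $d$, and put $W=f(X)$. If $W$ is not constant, it has a density $p(x)$, since the gradient of $f$ along the support vanishes only on a null set.

\begin{theorem}\label{T1}
For every $d\ge1$ there are positive numbers $N$, $C$ and $c$, depending only on $d$, with the following property. If $\E W=0$ and $\Var(W)=1$, then there is a non-empty set $S\subset\R$ of at most $N$ points such that
\begin{equation}\label{main}
p(x)\le C\,\dist(x,S)^{1/d-1}\,e^{-c|x|^{1/d}}
\end{equation}
for almost all $x\in\R$.
\end{theorem}

In particular, the density is essentially bounded near every point, with at most $N$ exceptions. Integration of (\ref{main}) gives (\ref{cw}), its extension to Borel sets and the tail bound $Ce^{-c|x|^{1/d}}$. It does not give the known dependence of their constants on $d$.

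\medskip
{\bf Remark.} The $d$-th power of an exponential random variable shows that neither exponent in (\ref{main}) can be improved. Moreover,
$$
N\ge 2^{\lfloor (d-1)/2\rfloor},
$$
even for Gaussian $X$. Indeed, let $n=\lfloor (d-1)/2\rfloor\ge1$ and
$$
W=\sum_{k=1}^n2^kg(Z_k),\qquad g(t)=\int_0^t(u^2-1)^n\,du .
$$
At each of the $2^n$ points $v=g(1)\sum_k\pm2^k$, the probability $\P\{|W-v|\le h\}$ is at least a constant times $h^{n/(n+1)}$ for small $h$. So the density is unbounded near each of them.

\begin{theorem}\label{T2}
Let $\Var(W)=\sigma^2>0$ and $0<\eta\le1/2$. There is a union $U$ of at most $N$ intervals, with centres not depending on $\eta$, such that $\P\{W\in U\}\le\eta$ and
$$
\frac1{16\,\sigma}\ \le\ \mathop{\rm ess\,sup}_{x\notin U}\,p(x)\ \le\ \frac{C\,\eta^{1-d}}{\sigma}.
$$
Here $N$ and $C$ depend only on $d$.
\end{theorem}

The order $\eta^{1-d}$ is attained by the $d$-th power of a uniform variable on $[0,1]$.

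\medskip
{\bf Remark.} In the setting of Theorem~\ref{T1}, let $r=\dist(x,S)>0$. Using (\ref{main}) for $h\le r/2$ and (\ref{cw}) for $h>r/2$, we get
$$
\P\{|W-x|\le h\}\le Ch\,r^{1/d-1},\qquad h>0 .
$$
If $W'$ is any random variable with $\E|W-W'|^q\le\ep^q$, $q\ge1$, then Markov's inequality and optimization over $h$ give
$$
|\P\{W\le x\}-\P\{W'\le x\}|\le C\big(\ep\,r^{1/d-1}\big)^{q/(q+1)} .
$$
The inequality (\ref{cw}) yields only the exponent $q/(dq+1)$. Thus the loss caused by the degree occurs only near boundedly many thresholds.

\medskip
{\bf Remark.} The bound (\ref{main}) passes to limits in distribution. One takes a subsequence along which the points of $S$ converge in $[-\infty,\infty]$, and atoms of the limit are excluded by (\ref{cw}). It therefore holds for normalized finite sums of multiple Wiener--It\^o integrals of orders at most $d$.

\medskip
{\bf Remark.} For general log-concave measures one cannot ask for continuity outside a finite set. Let $X$ be uniform in the convex hull of the origin and the planar arcs with polar coordinates $r_j=1+16^{-j}/10$, $4^{-j}\le\theta\le2\cdot4^{-j}$, $j\ge1$. All the arcs lie on the boundary, so the density of $|X|^2$ jumps at every $r_j^2$.

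\section{Auxiliary results}

In this section the constants $C$, $c$ may depend on degrees, dimensions and fixed parameters, but never on the coefficients of the polynomials involved. The letter $N$ is reserved for bounds which do not depend on the ambient dimension $n$. We write $|E|$ for Lebesgue measure and put $\dist(x,\emptyset)=\infty$.

By a {\it family} we mean the collection of fibres of a semialgebraic set. We use the following standard facts, see \cite{BCR,YC}.

\begin{itemize}
\item[(F1)] For a family of finite sets $\Sigma_a\subset\R$, there is a finite list of real polynomials $Q(a,x)$ such that each $x\in\Sigma_a$ is a simple zero of one of the $Q(a,\cdot)$. One takes the polynomials of a quantifier-free description and all their derivatives in $x$.
\item[(F2)] Semialgebraic choices can be made in families. For a family of functions of one variable, there is a family of finite sets, of bounded cardinality, between whose points the functions are $C^1$ and monotone. In particular, the curves of a family which lie in a fixed ball have bounded length.
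\item[(F3)] Two points of a connected component of a fibre can be joined in this fibre by a path, and all these paths can be taken from one family. This follows from Hardt's triviality theorem.
\item[(F4)] (Remez inequality.) A non-zero polynomial $g$ of degree at most $D$ on a fixed box satisfies $|\{|g|\le\ep\max|g|\}|\le C\ep^{1/D}$.
\end{itemize}

We begin with one variable. Let $g$ be a real polynomial of degree at most $d$. Mark the endpoints of $[0,1]$ and the isolated zeros of $g'$ and $g''$ in this interval. Denote by $V(g)$ the set of values of $g$ at the marked points. These sets form a family indexed by the coefficients of $g$.

\begin{lemma}\label{L1}
If $g$ has oscillation $\omega>0$ on $[0,1]$, then the image under $g$ of Lebesgue measure on $[0,1]$ has a density bounded by $C\omega^{-1/d}\,\dist(x,V(g))^{1/d-1}$.
\end{lemma}
{\bf Proof.} Between consecutive marked points, $g$ and $|g'|$ are monotone. Hence each of these at most $2d$ pieces contributes a monotone density on an interval with endpoints in $V(g)$. Let $h=\dist(x,V(g))$. The value of such a density at $x$, multiplied by $h$, is at most $|\{t\in[0,1]:|g(t)-x|\le h\}|$. By (F4) this is at most $C(h/\omega)^{1/d}$. \hfill$\square$

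\medskip
In higher dimensions we shall apply Lemma~\ref{L1} on lines. The points of $V(g)$ then become algebraic functions of the line, and we have to show that they do not concentrate. The next four lemmas prepare this.

For a real polynomial $F(y,v)$ of degree at most $D$ in $k+1$ variables, put
$$
\Lambda(F)=\{(y,v)\in\C^k\times\C:\ F=0,\ \partial_vF\ne0\},\qquad
\xi=-\frac{\nabla_yF}{\partial_vF}.
$$
This is a smooth complex algebraic variety with local coordinates $y$, and $dv=\xi\cdot dy$ on it.

The first lemma is a form of Yomdin's quantitative Sard theorem \cite{YC}. Its proof uses Kurdyka's argument \cite{Ku}.

\begin{lemma}\label{L2}
Given $k$, $D$ and $L$, there is a family of finite sets $\Sigma_F\subset\R$, indexed by the coefficients of $F$, such that
$$
\dist({\rm Re}\,v,\Sigma_F)\le C|\xi|
$$
at all points of $\Lambda(F)$ with $|y|\le L$.
\end{lemma}
{\bf Proof.} Let $\phi(s)\in[0,\infty]$ be the infimum of $|\xi|$ over the points of $\Lambda(F)$ with $|y|\le L$ and ${\rm Re}\,v=s$. For $\delta>0$ and $\phi(s)<\infty$, choose semialgebraically such a point $(y(s),v(s))$ with $|\xi|<\phi(s)+\delta$. Apart from finitely many $s$,
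$$
1\le|v'(s)|\le(\phi(s)+\delta)\,|y'(s)| .
$$
By (F2), $\int|y'(s)|\,ds\le C$ uniformly in $F$ and $\delta$. Letting $\delta\to0$, we obtain $\int ds/\phi(s)\le C$.

Choose $\Sigma_F\ni0$ so that $\phi$ is monotone or identically infinite on each complementary interval. If $s\notin\Sigma_F$, then $\phi\le\phi(s)$ on an interval of length $\dist(s,\Sigma_F)$ adjacent to $s$. Hence $\dist(s,\Sigma_F)\le C\phi(s)$. \hfill$\square$

\medskip
The next lemma replaces a moving finite set by a fixed one, with a small exponent.

\begin{lemma}\label{L3}
Let $\Sigma_a\subset\R$, $a\in\R^l$, be a family of finite sets. Let $a(u)$ be a polynomial map of degree at most $D$ on $[-3,3]^n$. There is a non-empty set $S$, whose cardinality is bounded in terms of the family alone, such that for $x\notin S$ and $0<\ep\le1$,
$$
\big|\{u\in[-3,3]^n:\ \dist(x,\Sigma_{a(u)})\le\ep\,\dist(x,S)\}\big|\le C\ep^\gamma .
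$$
Here $C$ and $\gamma>0$ depend only on the family, $n$ and $D$.
\end{lemma}
{\bf Proof.} For each polynomial $Q$ from (F1), consider
$$
\Delta(x)=\int_{[-3,3]^n}Q(a(u),x)^2\,du ,
$$
a polynomial of degree at most $2\deg Q$. If $\Delta\equiv0$, then $Q(a(u),\cdot)$ never has simple zeros, and we discard $Q$. Let $S$ consist of $0$ and the real parts of the complex zeros of the remaining polynomials $\Delta$.

Let $r=\dist(x,S)$. Factorization shows that $\Delta(x+rh)\le C\Delta(x)$ for $|h|\le1$. So the polynomial
$$
q(u,h)=\Delta(x)^{-1/2}\,Q(a(u),x+rh)
$$
has bounded $L^2$-norm on $[-3,3]^n\times[-1,1]$, and hence bounded coefficients. If $q(u,h)=0$ for some $|h|\le\ep$, it follows that $|q(u,0)|\le C\ep$. Since $q(\cdot,0)$ has $L^2$-norm one, it remains to apply (F4). \hfill$\square$

\medskip
Call a point $(y_0,v_0)\in\Lambda(F)$ {\it $\rho$-trapped} if $|\xi|<\rho$ at this point and $|y-y_0|<1$ on the whole connected component of $\Lambda(F)\cap\{|\xi|<\rho\}$ which contains it. By (F3) this is a semialgebraic condition.

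The following lemma is the source of large exponents. It is a real, uniform analogue of the inequality between multiplicity and log canonical threshold of de Fernex, Ein and Musta\c{t}\u{a} \cite{dFEM}. We prove it by the method of auxiliary polynomials.

\begin{lemma}\label{L4}
Let $\rho>0$ and $0<\ep<1$. The set of $y\in[-1,1]^k$ for which there is a $\rho$-trapped point $(y,v)$ with $|\xi|\le\ep\rho$ has measure at most $C\ep^{k/(7D^2)}$, where $C$ depends only on $k$ and $D$.
\end{lemma}
{\bf Proof.} Rescaling $v$, we may assume that $\rho=1$. Let $B$ be the open unit ball of $\C^k$. Let $\Omega$ be the union of those components of $\xi^{-1}(B)\subset\Lambda(F)$ on which $\max_i|y_i|<2$. It contains all the points in question, and we may assume that it is non-empty.

{\it Step} 1: {\it $\Omega$ is a finite covering.} Suppose that an irreducible component of a fibre of $\xi$ has positive dimension and meets $\Omega$. Being connected, it lies in $\Omega$. Some $y_i$ is non-constant on it and hence unbounded, which is impossible. Thus $\xi$ is dominant and generically finite on each irreducible component of $\Lambda(F)$ which meets $\Omega$.

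Outside a proper algebraic subset ${\cal E}\subset\C^k$, the restriction of $\xi$ to these components is a finite unramified covering. The fibres are given by the $k+1$ equations $F=0$, $\nabla_yF+\xi\,\partial_vF=0$. By B\'ezout's theorem there are at most $D^{k+1}$ sheets. The set $\Omega$ is open and closed in $\xi^{-1}(B)$. Therefore its dense subset $\Omega'=\Omega\setminus\xi^{-1}({\cal E})$ covers the connected set $B\setminus{\cal E}$ with $q\le D^{k+1}$ sheets.

For a bounded holomorphic function on $\Omega'$, the elementary symmetric functions of its $q$ values extend holomorphically to $B$, by Riemann's theorem. The same holds over smaller balls.

{\it Step} 2: {\it an auxiliary polynomial.} Let ${\cal O}$ be the ring of germs of holomorphic functions of $\xi$ at the origin, with maximal ideal $\mathfrak m$. Let ${\cal M}={\cal O}[y_1,\dots,y_k]$, regarded as a ring of germs, over $\xi=0$, of functions on $\Omega'$. By Step 1, each element of ${\cal M}$ satisfies a monic equation of degree $q$ over ${\cal O}$. So ${\cal M}$ is a finite ${\cal O}$-module. Over the fraction field of ${\cal O}$ it becomes a finite reduced algebra in characteristic zero, and such an algebra is generated by one element. Hence the rank of ${\cal M}$ is at most $q$. By the Hilbert--Samuel theorem \cite[\S\S13--14]{Ma},
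$$
\dim_\C{\cal M}/\mathfrak m^l{\cal M}\le D^{k+1}\,\frac{l^k}{k!}+O(l^{k-1}),\qquad l\to\infty .
$$
Put $j=\lceil3D^2l/k\rceil$. The polynomials in $y$ of degree less than $j$ in each variable form a space of dimension
$$
j^k\ge(3/e)^k\,D^{k+1}\,l^k/k!\,.
$$
So, for large $l$, some non-zero polynomial $g$ from this space belongs to $\mathfrak m^l{\cal M}$. Then $g(y)=O(|\xi|^l)$ on $\Omega'$ as $\xi\to0$. We also take $l$ so large that $l/(2j)\ge k/(7D^2)$. The choice of $l$ depends on $F$, but the final constant will not depend on $l$.

Normalize $g$ so that its largest coefficient has modulus one. Then $|g|\le K=j^k2^{jk}$ on $\Omega$. The $i$-th symmetric function of the values of $g$ is bounded by $(qK)^i$ in $B$ and vanishes at the origin to order at least $il$. By the Schwarz lemma it is bounded by $(qK|\xi|^l)^i$. The usual bound for the roots of a monic polynomial gives
\begin{equation}\label{aux}
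|g(y)|\le2qK\,|\xi|^l
\end{equation}
on $\Omega'$, and by continuity on $\Omega$.

{\it Step} 3: {\it the volume.} Let $h(t)=b\prod_i(t-\alpha_i)$ have degree at most $j$, and let $\|h\|$ be the largest modulus of its coefficients. Then $\|h\|\le2^j|b|\prod_i\max(1,|\alpha_i|)$. Also
$$
\int_{-1}^1|t-\alpha|^{-1/2}\,dt\le C\max(1,|\alpha|)^{-1/2}.
$$
H\"older's inequality yields $\int_{-1}^1|h|^{-1/(2j)}\,dt\le C\|h\|^{-1/(2j)}$ with an absolute constant. Integrating one variable at a time, we get
$$
\int_{[-1,1]^k}|g(y)|^{-1/(2j)}\,dy\le C^k .
$$
By (\ref{aux}), the required measure is at most $C^k(2qK)^{1/(2j)}\ep^{l/(2j)}$. Finally, $(2qK)^{1/(2j)}$ is bounded in terms of $k$ and $D$. \hfill$\square$

\medskip
A point which is not trapped leaves a trace in many hyperplane sections.

\begin{lemma}\label{L5}
There is $L=L(k,D)$ with the following property. Suppose that $|\xi|<\rho$ at a point $(0,v_0)\in\Lambda(F)$ which is not $\rho$-trapped. Then there are an index $i$ and a set $T\subset[1,2]$ with $|T|\ge1/2$ such that, for each $t\in T$, some point of $\Lambda(F)$ satisfies
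$$
y_i=t,\qquad|y|\le L,\qquad|v-v_0|\le L\rho,\qquad|\xi|\le L\rho .
$$
\end{lemma}
{\bf Proof.} Put $u=(v-v_0)/\rho$ and $\zeta=\xi/\rho$, and regard $\Lambda(F)$ as a set of points $(y,u,\zeta)\in\C^l$, $l=2k+1$. By (F3), there is a path $K$ in $\Lambda(F)\cap\{|\zeta|<1\}$ from the given point to the set $\{|y|=1\}$, taken from a fixed family. We stop it at its first visit to this set. By (F2) its projection to the $y$-space has bounded length. Since $du=\zeta\cdot dy$, the path lies in a ball of radius $C$.

Each projection of $K\subset\R^{2l}$ to a coordinate plane has dimension at most one. So it lies in the zero set of a non-zero polynomial of bounded degree. Together these equations define an algebraic set in $\C^{2l}$ of dimension at most one and of bounded degree. Map this set to $\C^l$ by $(\alpha,\beta)\mapsto\alpha+\sqrt{-1}\,\beta$. We find that $K$ is covered by boundedly many points and irreducible complex curves of degree at most $E=E(k,D)$.

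Along $K$, the real or the imaginary part of some $y_i$ runs over an interval of length $(2k)^{-1/2}$. Hence for one of the curves, say $\Gamma$, it takes on $\Gamma\cap K$ a set of values of measure at least $c$. This has two consequences. First, $\Gamma\cap K$ is infinite, so all but finitely many points of $\Gamma$ belong to $\Lambda(F)$. Second, $\Gamma$ has $E+1$ points of norm at most $C$ whose coordinates $y_i$ are at mutual distances at least $c$.

Fix $El$ linear forms on $\C^l$, any $l$ of which are independent, and let $\ell$ be one of them. Up to finitely many points, the image of $\Gamma$ under $(y_i,\ell)$ is a plane curve
$$
H(t,w)=\sum_{j=0}^EH_j(t)\,w^j=0,\qquad\deg H\le E .
$$
Normalize $H$ so that its largest coefficient has modulus one. Let $\kappa$ be the largest modulus of the coefficients of $H_1,\dots,H_E$. At the $E+1$ points above, $|H_0(t)|\le C\kappa$. By Lagrange interpolation all coefficients of $H_0$ are bounded by $C\kappa$, so $\kappa\ge c$.

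By (F4), for $t\in[1,2]$ outside a set of measure $1/(2El)$, we have $|H_j(t)|\ge c$ for some $j\ge1$. Since $|H_0(t)|\le C$, the polynomial $H(t,\cdot)$ then has a root of modulus at most $C$. Thus, for $t$ in a set of measure at least $1/2$, each of the $El$ forms is bounded by $C$ at one of the points of $\Gamma\cap\{y_i=t\}$. There are at most $E$ such points. At one of them $l$ of the forms are bounded, so this point has bounded norm. Removing finitely many values of $t$, we may assume that it belongs to $\Lambda(F)$. \hfill$\square$

\medskip
We can now raise the exponent of Lemma~\ref{L3} arbitrarily close to one.

\begin{lemma}\label{L6}
Let $R(z,v)$ be a real polynomial of degree at most $D$ on $\R^n\times\R$, and let $V_z$ be the set of simple real zeros of $R(z,\cdot)$. For every integer $m\ge1$ there is a non-empty set $S$ of at most $N(D,m)$ points such that, for $x\notin S$ and $0<\ep\le1$,
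$$
\big|\{z\in[-1,1]^n:\ \dist(x,V_z)\le\ep\,\dist(x,S)\}\big|\le C\ep^{m/(m+1)},
$$
where $C$ depends only on $n$, $D$ and $m$.
\end{lemma}
{\bf Proof.} For $z\in\R^n$ and a real matrix $A$ with $n$ rows, write
$$
R_{z,A}(y,v)=R(z+Ay,v).
$$
Put $k=14mD^2$. Take $L$ from Lemma~\ref{L5}, and take the family $\Sigma_F$ from Lemma~\ref{L2} with $k-1$ in place of $k$. Let $S$ be given by Lemma~\ref{L3} for the map which sends $(z,A')$, where $A'$ has $k-1$ columns, to the coefficients of $R_{z,A'}$. The family depends only on $D$ and $m$, and hence so does the bound for the cardinality of $S$.

Fix $x$ and put $r=\dist(x,S)>0$. A simple zero $v$ is locally a smooth function of $z$, with $\nabla v=-\nabla_zR/\partial_vR$. Let $B_\delta$ be the set of $z\in[-1,1]^n$ for which some $v\in V_z$ satisfies
$$
|v-x|\le\delta r,\qquad|\nabla v|\le\delta r .
$$
We claim that
\begin{equation}\label{sard}
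|B_\delta|\le C\delta^m,\qquad0<\delta\le1 .
\end{equation}
It is enough to consider $\delta\le c$. Put $\rho=\delta^{1/2}r$, and let ${\cal A}$ be the cube of $n\times k$ matrices with entries in $[-1,1]$.

Take $z\in B_\delta$ with a corresponding zero $v_0$. For each $A\in{\cal A}$, at the point $(0,v_0)\in\Lambda(R_{z,A})$ we have
\begin{equation}\label{small}
|\xi|=|A^{T}\nabla v_0|\le\sqrt{nk}\;\delta^{1/2}\rho<\rho .
\end{equation}
Suppose that this point is not $\rho$-trapped. Let $A_i$ be the $i$-th column of $A$, and let $A^{(i)}$ be the matrix of the other columns. The restriction of $R_{z,A}$ to the hyperplane $y_i=t$ is $F=R_{z+tA_i,A^{(i)}}$. Passing to this restriction deletes one coordinate of $\xi$. By Lemmas~\ref{L5} and~\ref{L2}, for some $i$ and for a set of $t\in[1,2]$ of measure at least $1/2$,
\begin{equation}\label{trace}
\dist(x,\Sigma_F)\le C\rho=C\delta^{1/2}r .
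\end{equation}

For fixed $z$, $i$ and $t$, the map $A\mapsto(z+tA_i,A^{(i)})$ sends ${\cal A}$ into $[-3,3]^{nk}$ and does not decrease volume. By Lemma~\ref{L3}, (\ref{trace}) holds on a set of $A$ of measure at most $C\delta^{\gamma/2}$. Integrate over $t$ and sum over $i$. We see that the matrices for which $(0,v_0)$ is not trapped form a set of measure at most $C\delta^{\gamma/2}$. For $\delta\le c$, this is less than half of ${\cal A}$.

For fixed $A\in{\cal A}$, let $T_A$ be the set of $z\in\R^n$ such that $\Lambda(R_{z,A})$ has a $\rho$-trapped point $(0,v)$ with $|\xi|\le\sqrt{nk}\,\delta^{1/2}\rho$. In view of (\ref{small}), we have shown that each $z\in B_\delta$ belongs to $T_A$ for at least half of all $A$. Since $R_{z+Ay_0,A}(y,v)=R_{z,A}(y_0+y,v)$, Lemma~\ref{L4} gives, for every $z$,
$$
|\{y\in[-1,1]^k:\ z+Ay\in T_A\}|\le C\delta^{k/(14D^2)}=C\delta^m .
$$
Integrating over $z\in[-k-1,k+1]^n$, we get $|T_A\cap[-1,1]^n|\le C\delta^m$. Integration over $A$ proves (\ref{sard}).

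Now let $\delta=\ep^{1/(m+1)}\ge\ep$. If $\dist(x,V_z)\le\ep r$ and $z\notin B_\delta$, then some $v\in V_z$ satisfies $|v-x|\le\ep r$ and $|\partial_iv|>\delta r/\sqrt n$ for some $i$. On a line parallel to the $i$-th axis, a given value $v$ occurs with $\partial_iv\ne0$ at most $D$ times. By the area formula,
$$
\int\sum_{v\in V_z,\ |v-x|\le\ep r}|\partial_iv|\;dz_i\le2D\ep r .
$$
Hence such points $z\in[-1,1]^n$ form a set of measure at most $C\ep/\delta$. Since $\ep/\delta=\delta^m=\ep^{m/(m+1)}$, the assertion follows from (\ref{sard}). \hfill$\square$

\medskip
The next lemma is Theorem~\ref{T1} with constants depending on the dimension. What matters is that $N$ does not depend on it.

\begin{lemma}\label{L7}
For every $d\ge2$ there is $N=N(d)$, and for every $n$ there are $C_0,c_0>0$ depending only on $n$ and $d$, with the following property. Let $\nu$ be a log-concave probability measure whose support has dimension at most $n$. Let $f$ be a polynomial of degree at most $d$ with $\int f^2d\nu\le2$ and $\Var_\nu(f)\ge1/4$. Then, for some non-empty set $S$ of at most $N$ points, the density of $f$ under $\nu$ is bounded almost everywhere by
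$$
C_0\,\dist(x,S)^{1/d-1}\,e^{-c_0|x|^{1/d}} .
$$
\end{lemma}
{\bf Proof.} After an affine change of variables, we may assume that $\nu$ has an isotropic density $\psi$ on $\R^n$. Then $\psi(y)\le Ce^{-c|y|}$ everywhere and $\psi(y)\ge c$ for $|y|\le c$, see \cite{LV}. Hence all coefficients of $f$ are bounded by $C$, and the coefficient of some non-constant monomial has modulus at least $c$. In particular $|f(y)|\le C(1+|y|)^d$, so that
$$
\psi(y)\le C\,e^{-c|f(y)|^{1/d}}\,w(y),\qquad w(y)=e^{-c|y|}.
$$
It is therefore enough to show that the image of $w(y)\,dy$ under $f$ has a density bounded by $C\,\dist(x,S)^{1/d-1}$.

For every $y$, the polynomial $b\mapsto f(y+b)-f(y)$ has a coefficient of modulus at least $c(1+|y|)^{-d}$, as one sees by translating it back. By (F4), the set
$$
G=\{(y,b)\in\R^n\times[-1,1]^n:\ |f(y+b)-f(y)|\ge c(1+|y|)^{-d}\}
$$
contains, for each $y$, at least half of all $b$, if $c$ is small enough. Put $g_{y,b}(t)=f(y+tb)$. If $(y+tb,b)\in G$ for some $t\in[0,1]$, then the oscillation of $g_{y,b}$ on $[0,2]$, and hence on $[0,1]$, is at least $c(1+|y|)^{-d}$.

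Let $J\subset\R$ be a Borel set. Using the translation invariance of $dy$ and then Lemma~\ref{L1}, we get
\begin{align*}
\int1_J(f(y))\,w(y)\,dy
&\le C\iint\!\int_0^11_G(y+tb,b)\,1_J(g_{y,b}(t))\,w(y+tb)\,dt\,dy\,db\\
&\le C\int_J\iint(1+|y|)\,w(y)\,\dist(x,V(g_{y,b}))^{1/d-1}\,dy\,db\,dx ,
\end{align*}
where $b$ runs over $[-1,1]^n$.

Substitute $y=z'/z_0$ with $z'\in[-1,1]^n$ and $0<z_0\le1$. The image of Lebesgue measure under this map has density
$$
\frac1{n+1}\,\max(1,|y_1|,\dots,|y_n|)^{-n-1}\ \ge\ c\,(1+|y|)\,w(y).
$$
Put $z=(z_0,z',b)\in[-1,1]^{2n+1}$. Apply (F1) to the family $V(g)$, insert the coefficients of $g_{y,b}$, and clear the powers of $z_0$ from the denominators. We obtain polynomials $R(z,v)$ such that each point of $V(g_{y,b})$ is a simple zero of one of the $R(z,\cdot)$. Their number and their degrees are bounded in terms of $d$ only.

Apply Lemma~\ref{L6} with $m=d$ to each of them, and let $S$ be the union of the resulting sets. Since $d/(d+1)>1-1/d$, integration of the bound of that lemma gives
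$$
\int_{[-1,1]^{2n+1}}\dist(x,V_z)^{1/d-1}\,dz\le C\,\dist(x,S)^{1/d-1}
$$
for each $R$. Hence $\int1_J(f)\,w\,dy\le C\int_J\dist(x,S)^{1/d-1}dx$, as required. \hfill$\square$

\medskip
Finally, we need the following consequence of the localization theorem of Fradelizi and Gu\'edon \cite{FG}; see also \cite[Theorem 2.5]{K25}.

\begin{lemma}\label{L8}
Let $\mu$ be a compactly supported log-concave probability measure on $\R^n$. Let $u_1,\dots,u_l$ be continuous functions with $\int u_j\,d\mu\ge0$ for all $j$. Then there is a log-concave probability measure $\nu$, supported on an affine subspace of dimension at most $l$, such that $\int u_j\,d\nu\ge0$ for all $j$.
\end{lemma}

\section{Proofs of main results}

{\bf Proof of Theorem \ref{T1}.} For $d=1$, the variable $W$ is log-concave and (\ref{main}) is the standard bound $p(x)\le Ce^{-c|x|}$. Let $d\ge2$. Take $N=N(d)$ from Lemma~\ref{L7}, and let $C_0$, $c_0$ be the constants of that lemma for the dimension $N+5$. They depend only on $d$.

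For each Lebesgue point $x$ of $p$ with $p(x)>0$, define $\tau(x)>0$ by
\begin{equation}\label{tau}
C_0\,\tau(x)^{1/d-1}\,e^{-c_0|x|^{1/d}}=\frac12\,p(x),
\end{equation}
and put $I(x)=[x-\tau(x),x+\tau(x)]$. We claim that no $N+1$ of these intervals are pairwise disjoint.

Suppose that $I(x_1),\dots,I(x_{N+1})$ are pairwise disjoint. Choose continuous functions $\varphi_j\ge0$ with integral one, supported in small neighbourhoods of $x_j$, so that
$$
\E\,\varphi_j(W)>\frac34\,p(x_j)
$$
and
\begin{equation}\label{bump}
C_0\,(\tau(x_j)-|x-x_j|)^{1/d-1}\,e^{-c_0|x|^{1/d}}<\frac34\,p(x_j)
\qquad\text{on the support of }\varphi_j .
\end{equation}
This is possible by (\ref{tau}), and because $x_j$ is a Lebesgue point.

Consider the following $N+5$ linear inequalities for a probability measure $\nu$:
$$
\frac12\le\int f^2\,d\nu\le2,\qquad-\frac12\le\int f\,d\nu\le\frac12,\qquad
\int\varphi_j(f)\,d\nu\ge\frac34\,p(x_j).
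$$
The distribution of $X$ satisfies them strictly. So they also hold for its normalized restriction to a large ball. By Lemma~\ref{L8}, they hold for a log-concave measure $\nu$ whose support has dimension at most $N+5$.

Since $\Var_\nu(f)\ge1/4$, Lemma~\ref{L7} applies and gives a set $S_\nu$ of at most $N$ points. This set misses one of the intervals, say $I(x_j)$. On the support of $\varphi_j$ we then have
$$
\dist(x,S_\nu)\ge\tau(x_j)-|x-x_j| .
$$
By Lemma~\ref{L7} and (\ref{bump}), $\int\varphi_j(f)\,d\nu<\frac34\,p(x_j)$. This contradiction proves the claim.

A finite collection of compact intervals without $N+1$ pairwise disjoint members can be pierced by $N$ points. This is Gallai's theorem: take the leftmost right endpoint, discard the intervals containing it, and repeat. By compactness of $[-\infty,\infty]^N$, the same holds for infinite collections. Thus some set $S\subset\R$ of at most $N$ points meets every $I(x)$, that is, $\dist(x,S)\le\tau(x)$. Together with (\ref{tau}), this gives
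$$
p(x)\le2C_0\,\dist(x,S)^{1/d-1}\,e^{-c_0|x|^{1/d}}
$$
at every Lebesgue point outside $S$, which is (\ref{main}). \hfill$\square$

\medskip
\noindent
{\bf Proof of Theorem \ref{T2}.} We may assume that $\E W=0$ and $\sigma=1$. Take $S$ from Theorem~\ref{T1}, and let $U=\{x:\dist(x,S)<\delta\}$. By (\ref{main}),
$$
\P\{W\in U\}\le2dNC\,\delta^{1/d}.
$$
Choose $\delta=(\eta/(2dNC))^d$. Then $\P\{W\in U\}\le\eta$. Outside $U$ the density is at most $C\delta^{1/d-1}$, which gives the upper bound.

For the lower bound, Chebyshev's inequality yields
$$
\P\{|W|\le2,\ W\notin U\}\ge\frac34-\eta\ge\frac14 .
$$
The interval $[-2,2]$ has length $4$, so the essential supremum of $p$ outside $U$ is at least $1/16$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{BNU}
Bobkov, S.G., Naumov, A.A., Ulyanov, V.V.: Two-sided inequalities for the density function's maximum of weighted sum of chi-square variables. arXiv preprint (2020)

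\bibitem{BCR}
Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)

\bibitem{BKZ}
Bogachev, V.I., Kosov, E.D., Zelenov, G.I.: Fractional smoothness of distributions of polynomials and a fractional analog of the Hardy--Landau--Littlewood inequality. Trans. Amer. Math. Soc. 370, 4401--4432 (2018)

\bibitem{Bo}
Bourgain, J.: On the distribution of polynomials on high dimensional convex sets. Lecture Notes in Math. 1469, 127--137. Springer, Berlin (1991)

\bibitem{CW}
Carbery, A., Wright, J.: Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. Math. Res. Lett. 8, 233--248 (2001)

\bibitem{CK}
Choudhary, A., Kuchibhotla, A.K.: On the L\'evy concentration function of Gaussian quadratic forms with applications to second order U-statistics. arXiv:2606.25441 (2026)

\bibitem{dFEM}
de Fernex, T., Ein, L., Musta\c{t}\u{a}, M.: Multiplicities and log canonical threshold. J. Algebraic Geom. 13, 603--615 (2004)

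\bibitem{FG}
Fradelizi, M., Gu\'edon, O.: A generalized localization theorem and geometric inequalities for convex bodies. Adv. Math. 204, 509--529 (2006)

\bibitem{GNSU}
G\"otze, F., Naumov, A., Spokoiny, V., Ulyanov, V.: Large ball probabilities, Gaussian comparison and anti-concentration. Bernoulli 25, 2538--2563 (2019)

\bibitem{H}
Hensley, D.: Slicing convex bodies---bounds for slice area in terms of the body's covariance. Proc. Amer. Math. Soc. 79, 619--625 (1980)

\bibitem{HMP}
Herry, R., Malicet, D., Poly, G.: Superconvergence phenomenon in Wiener chaoses. Ann. Probab. 52 (2024), arXiv:2303.02628

\bibitem{K18}
Kosov, E.D.: Fractional smoothness of images of logarithmically concave measures under polynomials. J. Math. Anal. Appl. 462, 390--406 (2018)

\bibitem{K25}
Kosov, E.: Oscillatory integrals with polynomial phase and regularity of distributions. arXiv:2511.02679

\bibitem{KZ}
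Kosov, E., Zhukova, A.: Nondegeneracy and regularity of polynomial pushforwards. arXiv:2608.01516 (2026)

\bibitem{Ku}
Kurdyka, K.: On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier 48, 769--783 (1998)

\bibitem{LV}
Lov\'asz, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms 30, 307--358 (2007)

\bibitem{Ma}
Matsumura, H.: Commutative Ring Theory. Cambridge University Press, Cambridge (1986)

\bibitem{NSV}
Nazarov, F., Sodin, M., Volberg, A.: The geometric Kannan--Lov\'asz--Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. St. Petersburg Math. J. 14, 351--366 (2003)

\bibitem{YC}
Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Lecture Notes in Math. 1834. Springer, Berlin (2004)

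\end{thebibliography}
\end{document}
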